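# The Hannan–Quinn Border for Bayesian Networks with Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki (2015) scores a Bayesian network with continuous variables by mixing penalized histogram likelihoods over all quantization levels, and carries over the $\log\log n$ penalty of the discrete case. We determine how small the penalty can be. Consider positive Lipschitz densities with at most one discrete variable and no uniformly distributed continuous variable. A nondecreasing penalty of $c_n$ per parameter recovers the network almost surely if and only if $c_n=o(n)$ and $\lim c_n\ge c^*$, where $c^*\approx0.580$ is half the largest expected Poisson deviance. In particular, AIC is strongly consistent. We also find the border for every modulus of continuity $\omega$ in the case of two variables. If $r\ge1$ of them are continuous, the one additional condition is $\omega(1/n)^r\log\log n=O(c_n)$. Finally, with two discrete and three continuous variables, no penalty need make all conditional independence decisions consistent.

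**Keywords:** Bayesian network; strong consistency; Hannan–Quinn criterion; AIC; histogram; modulus of continuity

## 1. Introduction

We ask how large the penalty in a description length must be if a Bayesian network with continuous variables is to be recovered from $n$ independent examples.

Consider first two discrete variables with $\alpha$ and $\beta$ values. If each parameter costs $c_n$, we declare them independent when $n$ times their empirical mutual information is at most $c_n(\alpha-1)(\beta-1)$. MDL takes $c_n=\frac12\log n$, and AIC takes $c_n=1$. A decision is *weakly consistent* if its error probability tends to zero, and *strongly consistent* if it almost surely errs only finitely often. Here weak consistency requires $c_n\to\infty$, and the border for strong consistency is of order $\log\log n$ [1], as Hannan and Quinn [2] found for autoregression.

Now let the variables be continuous. Following Ryabko [3], Suzuki [1] quantizes them at every level and mixes the resulting scores. Theorem 5 of [1] asserts that $c_n=(1+\epsilon)\log\log n$ is still sufficient. However, the iterated logarithm arises because a superfluous edge costs a fixed number of parameters. In the mixture, this number grows with $n$. Where, then, is the border?

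The answer involves the following function and constant:

$$\phi(\lambda):=E\Big[\Pi\log\frac{\Pi}{\lambda}\Big],\quad \Pi\sim\mathrm{Poisson}(\lambda),\qquad c^*:=\max_{\lambda>0}\phi(\lambda).$$

Numerically, $c^*\approx0.580$, attained near $\lambda=1.34$. The proofs need only $1/2<c^*<1$. For Lipschitz densities, we show that the network is learned consistently exactly when

$$\lim_{n\to\infty}c_n\ge c^*\quad\text{and}\quad c_n=o(n). \tag{1}$$

Thus the "$\log n$" of MDL can be replaced by the constant $2c^*\approx1.16$, and by no smaller constant. For very rough densities the iterated logarithm returns. For two variables, $r\ge1$ of them continuous with modulus $\omega$, strong consistency holds exactly when (1) holds and

$$\omega(1/n)^r\log\log n=O(c_n). \tag{2}$$

Formally setting $r=0$ in (2) gives the discrete border.

Earlier work on minimal penalties for strong consistency concerns finite-dimensional true models and leads to $\log\log n$ [1,2,4,5]. AIC is known to be inconsistent for discrete and conditional Gaussian networks [6,7]. In nonparametric lag selection, on the other hand, Cheng and Tong [8] and Tschernig and Yang [9] showed that prediction-based criteria can be consistent, because a superfluous variable worsens the rate of estimation. The sufficiency half of our Theorem 1 uses this mechanism. Aragam [10] proved consistency of a greedy search based on posterior odds for positive Lipschitz densities, and Gretton and Györfi [11] gave strongly consistent independence tests on partitions fixed in advance. These works do not locate a minimal penalty.

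In histogram density estimation, the familiar threshold is $1/2$ per cell, obtained when expected counts are large [12,13]. The excess of $c^*$ over $1/2$ comes from quantizations with about one example per cell. The function $2\phi$ is known in astronomy as the mean of the Cash statistic [14].

We do not rely on the continuous consistency theorems of [1]. The argument there treats each level separately, although the dominant levels grow with $n$. It also assumes that quantization preserves conditional independence (CI), which is not true in general. Indeed, Sutherland [15] has shown that no CI test is consistent for all continuous densities, so some further assumption is unavoidable for general networks.

Section 2 defines the scores and evaluates them. Sections 3.1 and 3.2 establish the borders (1) and (2), and Section 3.3 gives a mixed example in which no penalty works. Section 4 summarizes. Three technical lemmas are proved in the Appendix.

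## 2. Preliminaries

### 2.1. Scores and Decisions

There are $N\ge2$ variables. Each is either continuous, with values in $[0,1]$, or discrete, with finitely many and at least two values. Densities are taken with respect to the product $\mu$ of the uniform probability measures. Logarithms are natural. **Throughout, $(c_n)$ is positive and nondecreasing.**

A *level* $j$ for a set $S$ of variables assigns an integer $j_i\ge1$ to each continuous $i\in S$. That variable is quantized into $2^{j_i}$ equal intervals, and discrete variables are left unchanged. Let $m=m(S,j)$ be the number of cells, and let $\hat P$ be the empirical distribution. The scores of [1, Theorem 5], with a general penalty, are

$$\ell_{S,j}:=n\sum_a\hat P(a)\log\{m\hat P(a)\},\qquad h_{S,j}:=e^{\ell_{S,j}-c_n(m-1)},\qquad h_S:=\sum_jw_{S,j}h_{S,j},$$

where $a$ ranges over the cells and $h_\emptyset=1$. The weights satisfy $\sum_jw_{S,j}=1$. We assume $w_{S,j}\ge m^{-A}$ for some constant $A$, as holds for products of $2^{-j_i}$ or of $1/\{j_i(j_i+1)\}$.

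Given a prior probability $0<p<1$, we decide $X\perp\!\!\!\perp Y\mid Z$ when

$$\Lambda_n:=\frac{h_{XYZ}\,h_Z}{h_{XZ}\,h_{YZ}}\le\frac p{1-p}. \tag{3}$$

Here $Z$ is a set of variables, possibly empty. To learn a network, we maximize

$$p(G)\prod_{i=1}^N\frac{h_{\pi(i)\cup\{i\}}}{h_{\pi(i)}} \tag{4}$$

over directed acyclic graphs (DAGs) $G$ with parent sets $\pi(i)$ and priors $p(G)>0$. A *perfect map* of a density is a DAG whose d-separations are exactly its CI relations. The choice is correct if every maximizer of (4) is Markov equivalent to the perfect map.

We call a density $f$ *regular* if it is continuous and strictly positive, and no continuous variable has a uniform marginal. A uniform variable is described exactly by the coarsest histogram, so nothing forces its level to grow.

### 2.2. Overfitting and Quantization Error

Let $f$ be regular. Write $f_S$ for its marginal, $f_S^n$ for the likelihood of the examples under $f_S$, and $f_{S,j}$ for the cellwise average of $f_S$. Put

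$$T_{S,j}:=n\sum_a\hat P(a)\log\frac{\hat P(a)}{P(a)},\qquad B_{S,j}:=\sum_{t=1}^n\log\frac{f_S(x_t)}{f_{S,j}(x_t)},\qquad D_{S,j}:=D(f_S\|f_{S,j}),$$

where $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Then

$$\log(f_S^n/h_{S,j})=B_{S,j}-T_{S,j}+c_n(m-1). \tag{5}$$

"Eventually" will mean: with probability one, for all large $n$, simultaneously for all levels. The letters $C$ and $\delta$ denote positive constants that do not depend on $n$ or the level and may change between occurrences. We write $\asymp$ for equality up to constant factors.

**Lemma 1.** *The function $\phi$ is continuous and nonnegative, with $\phi(0+)=0$, $\phi(\infty)=1/2$ and $1/2<c^*<1$. Moreover:*

*(a) For every $\epsilon>0$, eventually*
$$\Big|T_{S,j}-m\int\phi(nf_{S,j}/m)\,d\mu\Big|\le\epsilon m+C\log n.$$

*(b) There is $\kappa<c^*$ such that, for all $n$ and $z\ge0$,*
$$P\Big(\sup_j(T_{S,j}-\kappa m)>z\Big)\le Ce^{-\delta z}.$$
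*In particular, eventually $T_{S,j}\le\kappa m+C\log n$.*

**Lemma 2.** *(a) Eventually*
$$|B_{S,j}-nD_{S,j}|\le C\sqrt{nD_{S,j}\log(nm)}+C\log(nm).$$

*(b) If $f_S$ is Lipschitz in its continuous coordinates, then $D_{S,j}\asymp\|f_S-f_{S,j}\|_2^2\asymp\sum_i4^{-j_i}$.*

These lemmas reduce each score to a deterministic minimum. Define

$$\rho_S:=\log\frac{f_S^n}{h_S},\qquad R_S:=\min_j\big\{nD_{S,j}+(c_n-\tfrac12)m\big\}.$$

**Proposition 1.** *Assume (1). For every $\eta>0$, eventually*

$$h_{S,j}\le e^{-\delta n}f_S^n\quad\text{whenever }m>\eta n. \tag{6}$$

*For every $\epsilon>0$, eventually*

$$|\rho_S+c_n-R_S|\le\epsilon R_S+C\log n. \tag{7}$$

*Furthermore, $R_S=o(n)$, and hence $\rho_S=o(n)$ almost surely.*

**Proof.** By continuity, $D_{S,j}\to0$ as all $j_i\to\infty$. Since $c_n=o(n)$, this gives $R_S=o(n)$.

We may assume $\epsilon<1$. Lemma 2(a) implies $|B_{S,j}-nD_{S,j}|\le\epsilon nD_{S,j}+C\log(nm)$. With Lemma 1(b), this shows that (5) is at least $(c_n-\kappa)m-c_n-C\log(nm)$, which proves (6).

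Next choose $\eta$ small. For $m\le\eta n$, the integral in Lemma 1(a) is as close to $1/2$ as we wish, because $f$ is bounded below. Also, $c_n-1/2$ is bounded away from zero for large $n$. Hence $B_{S,j}-T_{S,j}+c_nm$ differs from $nD_{S,j}+(c_n-\frac12)m$ by at most $\epsilon$ times the latter plus $C\log n$.

Finally, $\sup_jm^{-A}h_{S,j}\le h_S\le\sup_jh_{S,j}$, and the level attaining $R_S$ has $m=o(n)$. Together with (6), this gives (7). □

## 3. Contributions

### 3.1. A Constant Border for Networks

**Theorem 1.** *Suppose that at most one variable is discrete. On the class of regular Lipschitz densities that have a perfect map, the following are equivalent:*

1. *maximizing (4) is strongly consistent;*
2. *maximizing (4) is weakly consistent;*
3. *condition (1) holds.*

Necessity comes from a pair of variables. At a level where $X$ and $Y$ have $J$ and $K$ cells, put $d_j:=(J-1)(K-1)$. Let $I_j:=\ell_{XY,j}-\ell_{X,j}-\ell_{Y,j}$, which is $n$ times the empirical mutual information. We use the same letter for a level and its restrictions. Then

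$$h_{XY,j}=h_{X,j}\,h_{Y,j}\,e^{I_j-c_nd_j}. \tag{8}$$

**Lemma 3.** *Let $X$ be continuous, let $Y$ be of either type, and let $Z=\emptyset$. If (1) fails, there is a regular Lipschitz density under which $X$ and $Y$ are dependent but $\Lambda_n\to0$ almost surely along a deterministic subsequence.*

**Proof.** Fix a small $\epsilon>0$. If $Y$ is continuous, take $f=1+\eta(2x-1)+\eta(2y-1)$. If $Y$ is discrete, take $f_X=1+\eta(2x-1)$ and $P(Y=y\mid x)=\eta(1+x)$ for all values $y$ but one. In both cases the variables are dependent.

We have $\ell_{S,j}=T_{S,j}+\sum_t\log f_{S,j}(x_t)$, and $u\mapsto\phi(e^u)$ is uniformly continuous. For small $\eta>0$, Lemma 1(a) therefore gives, eventually,

$$|\ell_{S,j}-m\phi(n/m)|\le\epsilon(m+n) \tag{9}$$

for every set $S$ of continuous variables. If $Y$ is discrete, we also make its entropy smaller than $\epsilon$. Then eventually $I_j\le\epsilon n$, and (8) yields

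$$\log(h_{XY}/h_Y)\le\epsilon n+\sup_j\{\ell_{X,j}-2c_n(2^j-1)\}. \tag{10}$$

*Case 1: $c_n\ge\gamma n$ along a subsequence, for some $\gamma>0$.* The coarsest level gives $\log h_X\ge-c_n-C$, and likewise for a continuous $Y$. For such a $Y$, (9) and $m\ge4$ give $\log h_{XY}\le-3c_n+\epsilon n+C$. For a discrete $Y$, (9) and (10) give $\log(h_{XY}/h_Y)\le-2c_n+2\epsilon n+C$. Either way, $\log\Lambda_n\le-(\gamma-2\epsilon)n+C$.

*Case 2: $\lim c_n<c^*$.* Let $\phi(\lambda^*)=c^*$, and take $n=\lfloor2^k\lambda^*\rfloor$. Choosing $m=2^k$ shows that, for some $\gamma>0$ and all large $k$,

$$\Gamma_n:=\max_{m=2,4,8,\dots}m\{\phi(n/m)-c_n\}\ge\gamma n.$$

Choose $M\ge1$ such that $\phi\le c_1/2$ on $(0,1/M]$, and let $\epsilon\le c_1/4$. By (9), levels with $m>Mn$ have $\log h_{S,j}\le c_n<1$. At all other levels the error in (9) is at most $(M+1)\epsilon n$. Put $\epsilon':=(M+2)\epsilon$. Then $\log h_X\ge\Gamma_n-\epsilon'n$.

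For a continuous $Y$, the same bound holds for $h_Y$, while $\log h_{XY}\le\Gamma_n+\epsilon'n$. Thus $\log\Lambda_n\le-(\gamma-3\epsilon')n$.

For a discrete $Y$, use $\phi-2c_n\le(1-c_n)(\phi-c_n)$ in (10). This gives $\log\Lambda_n\le-c_n\Gamma_n+3\epsilon'n\le-(c_1\gamma-3\epsilon')n$.

Neither $\gamma$ nor $M$ depends on $\epsilon$, so a small enough $\epsilon$ proves the lemma. □

**Proof of Theorem 1.** Statement 1 implies statement 2. If (1) fails, extend the pair in Lemma 3 by independent variables with regular Lipschitz densities. The perfect map has one edge, but the empty graph beats it along a subsequence. Hence statement 2 implies statement 3.

Assume (1). We first show that $\Lambda_n\to0$ almost surely whenever $X\perp\!\!\!\perp Y\mid Z$ and $X$ is continuous. In this case the true likelihoods cancel, so

$$\log\Lambda_n=\rho_{XZ}+\rho_{YZ}-\rho_{XYZ}-\rho_Z. \tag{11}$$

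Let $S$ contain $r\ge1$ continuous variables. By Lemma 2(b), $D_{S,j}\ge\delta m^{-2/r}$, and this order is attained when the $j_i$ are equal. Therefore

$$R_S\asymp c_n(n/c_n)^{r/(r+2)}, \tag{12}$$

which also holds for $r=0$. For $r\ge1$, $R_S$ is of larger order than $c_n+\log n$, so $\rho_S/R_S\to1$ by (7). Moreover, the minimizing level satisfies $\delta nm^{-2/r}\le R_S$, and by (12) this implies

$$(c_n-\tfrac12)m\ge\delta R_S. \tag{13}$$

The sets $YZ$ and $Z$ have fewer continuous variables than $XYZ$, so $\rho_{YZ}$ and $\rho_Z$ are $o(R_{XYZ})$. If $Y$ is continuous, the same is true of $\rho_{XZ}$.

If $Y$ is discrete, evaluate $XZ$ at the level attaining $R_{XYZ}$. Marginalization does not increase $D$, and it removes at least half of the cells. By (13), $R_{XZ}\le(1-\delta)R_{XYZ}$. In both cases, (11) is eventually at most $-\delta R_{XYZ}$, which tends to $-\infty$.

Now consider (4). By Proposition 1 and the law of large numbers, $1/n$ times the logarithm of its ratio to $f^n$ converges to

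$$-D\Big(f\,\Big\|\,\prod_if(x_i\mid x_{\pi(i)})\Big).$$

So every DAG over which $f$ does not factorize eventually loses to the perfect map $G^*$.

If $f$ factorizes over $G$, every d-separation of $G$ holds in $G^*$. Chickering's theorem [16, Theorem 4] then leads from $G^*$ to $G$ through DAGs, by single edge additions and reversals of covered edges. An edge $Y\to X$ is covered if $\pi(X)=\pi(Y)\cup\{Y\}$. Reversing it changes neither the Markov equivalence class nor the product in (4).

The density factorizes over every intermediate DAG. Thus, whenever $Y\to X$ is added, we have $X\perp\!\!\!\perp Y\mid Z$ for the current parent set $Z$ of $X$. The addition multiplies the product in (4) by $\Lambda_n$. This factor tends to zero, since it is symmetric in $X$ and $Y$ and one of them is continuous. Unless $G$ is equivalent to $G^*$, at least one addition occurs, and $G$ eventually loses. □

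### 3.2. The Border for an Arbitrary Modulus of Continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at zero. Let $\mathcal F_\omega$ consist of the regular densities that satisfy $|f(u)-f(v)|\le L\omega(|u-v|)$ in the continuous coordinates, for some $L$. Every regular density belongs to some $\mathcal F_\omega$.

**Theorem 2.** *Let $Z=\emptyset$, and let $r\in\{1,2\}$ of the two variables $X,Y$ be continuous. On $\mathcal F_\omega$, the decision (3) is weakly consistent if and only if (1) holds. It is strongly consistent if and only if both (1) and (2) hold.*

For example, AIC is strongly consistent exactly when $\omega(t)=O\big((\log\log(1/t))^{-1/r}\big)$ as $t\to0$.

We need two lemmas. For a fixed table, Theorem 1 of [1] bounds $I_j$ by $(1+\epsilon)d_j\log\log n$. The first lemma replaces this product by a sum, simultaneously for all tables with up to $\eta n$ cells.

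**Lemma 4.** *Let $f$ be regular and $X\perp\!\!\!\perp Y$. For every $\epsilon>0$ there is $\eta>0$ such that*

$$U_n:=\max_{j:\,m\le\eta n}\big\{I_j-(\tfrac12+\epsilon)d_j\big\}$$

*is bounded above in probability and is eventually at most $C\log\log n$.*

The second lemma shows how fast the mixture abandons coarse levels.

**Lemma 5.** *Suppose that $\omega(t)\ge\sqrt t$, $f\in\mathcal F_\omega$, and $X$ is continuous. Fix any $M>0$, and put $J_n:=M/\omega(n^{-1/5})$. Eventually, if $c_n\le\log n$ and $2^i\le J_n$, then $h_{X,i}/h_X\le e^{-\sqrt n}$.*

**Proof.** Write $g=f_X$, $g_j=f_{X,j}$ and $\sigma=n^{-1/5}$. Let $j$ be the largest level with $2^j\le J_n$, and let $k$ be the smallest with $2^{-k}\le\sigma$. Then $j\to\infty$, and $j<k$ for large $n$. We claim that

$$\|g_k-g_j\|_2^2\ge\delta\sigma^2. \tag{14}$$

If $g$ is Lipschitz, orthogonality and Lemma 2(b) bound the left side below by $\delta4^{-j}-C4^{-k}\ge\delta\sigma/M^2-C\sigma^2$, which suffices.

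Otherwise, let $b_j$ be the largest jump of $g_j$. Then $2^jb_j\to\infty$. Indeed, if $2^jb_j\le C$ along a subsequence, then $|g_j(x)-g_j(y)|\le C(|x-y|+2^{-j})$ along it, and $g$ would be Lipschitz. Since $2^{-j}\ge\omega(\sigma)/M$, we get $b_j\ge2L\omega(\sigma)$ for large $n$. Every jump of $g_k$ is at most $L\omega(\sigma)$. Hence $|g_k-g_j|\ge L\omega(\sigma)/2$ on one of the two level-$k$ cells adjacent to the largest jump of $g_j$. That cell has length at least $\sigma/2$, and (14) follows.

For $i\le j$, we now have $D_{X,i}-D_{X,k}\ge D(g_k\|g_j)\ge\delta\sigma^2$. Also $T_{X,k}\ge T_{X,i}$. By (5) and Lemma 2(a),

$$\log(h_{X,k}/h_{X,i})\ge\delta n^{3/5}-C\sqrt{n\log n}-2n^{1/5}\log n.$$

Since $h_X\ge2^{-Ak}h_{X,k}$, the lemma follows. □

**Proof of Theorem 2.** Let $X$ be continuous. Regular Lipschitz densities belong to every $\mathcal F_\omega$, so (1) is necessary by Lemma 3. Assume (1) from now on.

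*Sufficiency.* If the variables are dependent, Proposition 1 gives $n^{-1}\log\Lambda_n\to I(X;Y)>0$ almost surely.

Suppose that they are independent. Replacing $\omega(t)$ by $\omega(t)+\sqrt t$ enlarges the class and preserves (2), so we may use Lemma 5. Apply Lemma 4 with $\frac12+\epsilon<c^*$. By Proposition 1, the levels with $m>\eta n$ contribute $o(1)$ to $\Lambda_n$. Since $d_j\ge m/4$, (8) shows that every other level contributes at most

$$\frac{h_{X,j}}{h_X}\cdot\frac{h_{Y,j}}{h_Y}\cdot e^{U_n-2\delta c_nm}.$$

The product of the two ratios is at most $m^A$. If $c_n\le\log n$ and $m\le J_n^r$, some continuous variable has at most $J_n$ cells, and the product is at most $m^Ae^{-\sqrt n}$. If $c_n>\log n$, then $e^{-\delta c_nm}\le n^{-\delta}$. As $\sum_jm^Ae^{-\delta c_nm}$ is bounded, we obtain

$$\Lambda_n\le o(1)+Ce^{U_n}\big(n^{-\delta}+e^{-\delta c_nJ_n^r}\big), \tag{15}$$

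where $\delta$ and $U_n$ do not depend on $M$. Since $J_n\to\infty$, this proves weak consistency.

If (2) holds, apply it at $\lfloor n^{1/5}\rfloor$ and use the monotonicity of $c_n$ and $\omega$. This gives $c_nJ_n^r\ge bM^r\log\log n$ for large $n$, with $b>0$ independent of $M$. For large $M$, (15) and Lemma 4 give $\Lambda_n\to0$ almost surely.

*Necessity of (2).* Suppose that $c_n/\{\omega(1/n)^r\log\log n\}\to0$ along a subsequence $\mathcal N$. We construct a density that is nearly a step function with few cells at a sparse sequence of sample sizes.

Start with $g^{(0)}(x)=\frac12+|2x-1|$ and $n_0=4$. Suppose that $g^{(k-1)}$ is a density with values in $[\frac12,\frac32]$, symmetric about $\frac12$, with Lipschitz constant $L_k\ge1$. For $n_k\in\mathcal N$, let $Q_k=2^{j_k}$ be the least power of two with

$$L_k/Q_k\le2^{-k}\omega(1/n_k).$$

For fixed $k$, as $n_k\to\infty$ in $\mathcal N$, we have $Q_k\to\infty$ and $c_{n_k}Q_k^r=o(\log\log n_k)$. We can therefore choose $n_k>n_{k-1}$ such that

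$$2\le Q_k\le n_k,\qquad \frac{2L_k}{Q_k}\le\frac{2^{-k}}{n_{k-1}},\qquad c_{n_k}Q_k^r+L_k\le\frac{\log\log n_k}k. \tag{16}$$

Let $s_k$ be the histogram of $g^{(k-1)}$ with $Q_k$ cells. Its jumps are at most $L_k/Q_k$. Define $g^{(k)}$ by replacing each jump with a centered linear ramp of width $1/n_k$. This preserves the integral, the bounds and the symmetry, and $\|g^{(k)}-s_k\|_1\le L_k/n_k$.

The increment $v_k=g^{(k)}-g^{(k-1)}$ is bounded by $2L_k/Q_k$ and has Lipschitz constant at most $2L_kn_k/Q_k$. Since $\omega$ is concave and nondecreasing,

$$|v_k(x)-v_k(y)|\le2^{2-k}\omega(1/n_k)\min\{1,n_k|x-y|\}\le2^{2-k}\omega(|x-y|).$$

Thus the limit $g$ is a symmetric density with modulus $C\omega$. By (16), $\|g-g^{(k)}\|_\infty\le1/n_k$, and the case $k=0$ shows that $g$ is not constant. Its own histograms satisfy

$$\|g-g_{j_k}\|_1\le2\|g-s_k\|_1\le4L_k/n_k. \tag{17}$$

Let $X$ have density $g$, and let $Y$ be independent of $X$. If $Y$ is continuous, give it density $g$. Otherwise give it a positive law with mass $\frac12$ on one value. The joint density lies in $\mathcal F_\omega$.

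Let $\xi_t$ be the sign of $x_t-\frac12$. Let $\zeta_t$ be the sign of $y_t-\frac12$ or, in the discrete case, the sign indicating whether $y_t$ is the distinguished value. Then $\Sigma_n=\sum_{t\le n}\xi_t\zeta_t$ is a simple random walk. The Darling–Erdős theorem [17] implies that

$$\max_{n\le n_k}\frac{\Sigma_n^2}{n\log\log n_k}\to2\quad\text{in probability}.$$

Let $\tau$ be the first $n\le n_k$ with $\Sigma_n^2\ge n\log\log n_k$, and set $\tau=n_k$ if there is none. Such an $n$ exists with probability tending to one. Also $\tau\ge\log\log n_k$, because $|\Sigma_n|\le n$.

Consider $XY$ at time $\tau$, with $Q_k$ cells for each continuous variable. Data processing and Pinsker's inequality give $T\ge\Sigma_\tau^2/(2\tau)$. By (17), the absolute values of the first $n_k$ terms of $B$ have total expectation at most $CL_k$. Since $m=O(Q_k^r)$, (5) and (16) give

$$\log(h_{XY}/f_{XY}^\tau)\ge(\tfrac12-o_P(1))\log\log n_k. \tag{18}$$

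On the other hand, whenever $c_n\ge\kappa$, (5) gives

$$h_X/f_X^n\le\exp\Big\{c_n+\sup_j(T_{X,j}-\kappa m)\Big\}\sum_jw_{X,j}e^{-B_{X,j}}.$$

The last sum has mean one. By Lemma 1(b), $\log(h_X/f_X^n)\le c_n+O_P(1)$ uniformly over large deterministic $n$. The same holds for $Y$.

Because both signs are fair, the sequence $(\xi_t\zeta_t)$ is independent of $(x_t)$, and it is also independent of $(y_t)$. Each of the two bounds therefore holds at $n=\tau$. Combining them with (16) and (18),

$$\log\Lambda_\tau\ge(\tfrac12-o_P(1))\log\log n_k.$$

Hence $\limsup\Lambda_n=\infty$ almost surely, and the decision errs infinitely often. □

**Corollary 1.** *In the setting of Theorem 2, (3) is strongly consistent for all regular densities if and only if $c_n=o(n)$ and $\liminf c_n/\log\log n>0$.*

**Proof.** These conditions imply (1), and they imply (2) for every $\omega$. Conversely, $c_n=o(n)$ is part of (1). If $\log\log n_k/c_{n_k}\ge8^k$ along a subsequence, then (2) fails for $\omega(t)=\sum_k2^{-k}\min\{1,n_kt\}$. □

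**Corollary 2.** *Let all $N$ variables be continuous, and maximize (4) over forests, that is, DAGs with at most one parent per vertex. On the densities in $\mathcal F_\omega$ that have a forest as a perfect map, both equivalences of Theorem 2 hold with $r=2$.*

**Proof.** The product in (4) equals $\prod_ih_{\{i\}}$ times one pairwise factor $\Lambda_n$ for each edge. Under (1), forests over which $f$ does not factorize lose, as in Theorem 1. Any other forest contains the true skeleton. Its additional edges join different true components, so their endpoints are independent. Their factors tend to zero by the proof of Theorem 2. For necessity, extend the two-variable counterexamples by independent variables. □

### 3.3. Two Discrete Variables

With two discrete variables, the discrete theory already excludes a constant penalty. If continuous variables are present too, a larger penalty need not help.

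**Theorem 3.** *Let $X,Y,Z_1,Z_2,Z_3$ be mutually independent. Suppose that $X$ and $Y$ each take three values with positive probabilities, and that each $Z_i$ has density $\frac12+z$. Put $Z=\{Z_1,Z_2,Z_3\}$. For every penalty satisfying (1), the decision (3) almost surely rejects $X\perp\!\!\!\perp Y\mid Z$ infinitely often.*

**Proof.** Put $e_n=c_n-\frac12$, and consider only $n$ with $e_n>0$. For $S=Z,XZ,YZ,XYZ$, the number of cells is $\beta2^{j_1+j_2+j_3}$ with $\beta=1,3,3,9$, respectively. All four sets have the same $D_{S,j}$. Taylor expansion gives $D_{S,j}\sim a\sum_i4^{-j_i}$ as $\min j_i\to\infty$, where $a=(\log3)/24$. The minimizing levels tend to infinity because $R_S=o(n)$.

Let $n_k$ be the first $n$ with $an/e_n\ge8\cdot32^k$. Since $e_n$ is nondecreasing, $an_k/e_{n_k}\sim8\cdot32^k$. Substituting $j_i=k+u_i$, we find that along $n_k$

$$\frac{R_S}{e_n8^k}\to F(\beta):=\min_{u\in\mathbb Z^3}\Big\{8\sum_i4^{-u_i}+\beta2^{u_1+u_2+u_3}\Big\}.$$

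For a given sum of the $u_i$, the first term is smallest when they differ by at most one. For sums $-1,0,1,2,3,4$, its least values are $48,24,18,12,6,4.5$. Hence $F(1)=14$, $F(3)=24$ and $F(9)=33$. By (7) and (11),

$$\frac{\log\Lambda_{n_k}}{e_{n_k}8^k}\to24+24-33-14=1$$

almost surely. □

This covers both $c_n=\frac12\log n$ and $c_n=(1+\epsilon)\log\log n$. Thus Theorem 5 of [1] does not extend to arbitrary conditioning sets, even for polynomial densities. Together with Lemma 3, it shows that no penalty makes all the decisions (3) consistent for five variables of these types.

## 4. Concluding Remarks

We have located the border of consistency for histogram mixture scores in two settings.

For Lipschitz networks with at most one discrete variable, the border is the constant $c^*$. It is set by the overfitting of nearly empty cells, and weak and strong consistency have the same border. For pairs and forests with an arbitrary modulus of continuity, the weak border is still $c^*$, while the strong border is of order $\max\{1,\omega(1/n)^r\log\log n\}$.

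Two cases remain unclassified: general networks below Lipschitz smoothness, and networks with several discrete variables. In view of [15] and Theorem 3, neither can be settled by adjusting the penalty alone.

## Appendix: Proofs of Lemmas 1, 2 and 4

We use the following consequence of Agrawal's inequality [18, Theorem 1.5]. If $T=nD(\hat P\|P)$ for $n$ independent examples on $m$ cells, then

$$\log Ee^{\theta(T-ET)}\le8m\theta^2\qquad(|\theta|\le1/4). \tag{19}$$

We also use a standard fact. For densities $f,g$ between two fixed positive constants, the quantities $D(f\|g)$, $\|f-g\|_2^2$ and $\int f\log^2(f/g)\,d\mu$ agree up to constant factors.

**Proof of Lemma 1.** Let $\Pi$ be Poisson or binomial$(n,q)$, with mean $\lambda$. Size-biasing and Jensen's inequality give

$$0\le E[\Pi\log(\Pi/\lambda)]\le\lambda\log(1+1/\lambda)<1.$$

This expectation equals $E\psi$, where $\psi=\Pi\log(\Pi/\lambda)-\Pi+\lambda$. Since $0\le\psi\le(\Pi-\lambda)^2/\lambda$, we have $E\psi^2\le3+1/\lambda$. Thus $\psi$ is uniformly integrable when $\lambda$ is bounded away from zero.

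Let $q\to0$ in the binomial case. There are three regimes:

- If $\lambda\to0$, then $E\psi\to0$ by the displayed bound.
- If $\lambda\to\lambda_0\in(0,\infty)$, then $E\psi\to\phi(\lambda_0)$ by the Poisson limit theorem.
- If $\lambda\to\infty$, then $\psi$ converges in law to $\chi_1^2/2$, so $E\psi\to1/2$.

This gives the limits of $\phi$. By passing to subsequences, it also shows that the binomial expectation differs from $\phi(nq)$ by $o(1)$ as $q\to0$, uniformly in $n$. Every cell has probability at most $C/m$. Writing $\Phi=\int\phi(nf_{S,j}/m)\,d\mu$, we conclude that for every $\epsilon>0$

$$|ET_{S,j}-m\Phi|\le\epsilon m/2+C\quad\text{for all }n,j. \tag{20}$$

Next,
$$\phi(1)=E\log(\Pi+1)>e^{-1}\big(\log2+\tfrac12\log3+\tfrac16\log4\big)>0.54.$$
So the maximum is attained, and $1/2<c^*<1$. As $\phi$ is real analytic and has smaller limits at both ends, it has finitely many maximizers.

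By (19) with $\theta=\min\{1/4,\epsilon/32\}$,

$$P\big(|T_{S,j}-ET_{S,j}|>\epsilon m/2+z\big)\le2e^{-\theta\epsilon m/4-\theta z}.$$

Summing over levels and using (20),

$$P\big(|T_{S,j}-m\Phi|>\epsilon m+z\text{ for some }j\big)\le Ce^{-\theta z}. \tag{21}$$

The Borel–Cantelli lemma gives (a).

For (b), by (21) it suffices to show that $\limsup_{m\to\infty}\sup_n\Phi<c^*$. Suppose instead that $\Phi\to c^*$ along a sequence with $m\to\infty$. Pass to a subsequence on which each $j_i$ is constant or tends to infinity, and $n/m\to\lambda\in[0,\infty]$. The limits of $\phi$ force $0<\lambda<\infty$.

Some level, say $j_1$, tends to infinity. Then $f_{S,j}$ converges uniformly to a function $\bar f$ that is continuous in $x_1$ and has the same $x_1$-marginal as $f$. We must have $\phi(\lambda\bar f)=c^*$ almost everywhere. Since there are finitely many maximizers, $\bar f$ is constant in $x_1$ for almost every value of the other coordinates. Its $x_1$-marginal is then uniform, contrary to regularity. □

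**Proof of Lemma 2.** (a) The terms of $B_{S,j}$ are uniformly bounded, with mean $D_{S,j}$ and variance at most $CD_{S,j}$. By Bernstein's inequality, the stated bound fails with probability at most $2(nm)^{-2}$ when $C$ is large. This is summable over $n$ and $j$.

(b) The upper bound is immediate. For the lower bound, marginalization reduces the claim to one nonconstant function $g$ with Lipschitz constant $L$. Bounds of this kind are known [19]; we include the argument.

Let $o_a$ be the oscillation of $g$ on the closed cell $a$. Then $|g-g_j|\ge o_a/4$ on a subinterval of length $o_a/(4L)$, so this cell contributes at least $o_a^3/(64L)$ to $\|g-g_j\|_2^2$. The $2^j$ oscillations sum to at least $\max g-\min g>0$. By convexity, $\sum_ao_a^3\ge\delta4^{-j}$. □

**Proof of Lemma 4.** By symmetry, consider the levels with $J\ge K$. Independence gives

$$I_j=T_{XY,j}-T_{X,j}-T_{Y,j}\le W_n:=T_{XY,j}-T_{X,j}.$$

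For the quantized variables, $W_n/n=D(\hat P_{XY}\|\hat P_X\otimes P_Y)$. This is a convex function of the empirical distribution, and hence a reverse submartingale. Manole and Ramdas [20] develop this device for convex divergences. For $1<q\le2$ and $\theta,u>0$, Doob's inequality gives

$$P\Big(\max_{n\le n'\le qn}W_{n'}>u\Big)\le e^{-\theta u/q}\,Ee^{\theta W_n}.$$

For $\theta\le1/8$, the Cauchy–Schwarz inequality and (19) give $\log Ee^{\theta W_n}\le\theta EW_n+32m\theta^2$.

We have $m-J\le d_j+\sqrt m$ and $m\le4d_j$. Apply (20) to $XY$ and to $X$ with a sufficiently small tolerance, and recall that $\phi(\infty)=1/2$. For small $\eta$ and $m\le2\eta n$, this gives

$$EW_n\le(\tfrac12+\tfrac\epsilon4)d_j+C.$$

Take $u=(\frac12+\epsilon)d_j+z$ with $z\ge0$, and choose $q-1$ and $\theta$ small. The probability above is then at most $Ce^{-\theta\epsilon d_j/2-\theta z/2}$. Summing over levels,

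$$P\Big(\max_{n\le n'\le qn}U_{n'}>z\Big)\le Ce^{-\theta z/2}.$$

This proves the bound in probability. The almost sure bound follows from the Borel–Cantelli lemma with $n=\lceil q^k\rceil$ and $z=(4/\theta)\log k$. □

## References

1. Suzuki, J. Consistency of learning Bayesian network structures with continuous variables: An information theoretic approach. *Entropy* **2015**, *17*, 5752–5770.
2. Hannan, E.J.; Quinn, B.G. The determination of the order of an autoregression. *J. R. Stat. Soc. B* **1979**, *41*, 190–195.
3. Ryabko, B. Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. *IEEE Trans. Inf. Theory* **2009**, *55*, 4309–4315.
4. Van Handel, R. On the minimal penalty for Markov order estimation. arXiv:0908.3666, 2009.
5. Gassiat, E.; van Handel, R. Consistent order estimation and minimal penalties. arXiv:1002.1280, 2010.
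6. Balov, N.H. Consistent model selection of discrete Bayesian networks from incomplete data. arXiv:1105.4507, 2011.
7. Bodewes, T.; Scutari, M. Learning Bayesian networks from incomplete data with the node-average likelihood. arXiv:2004.14441, 2020.
8. Cheng, B.; Tong, H. On consistent nonparametric order determination and chaos. *J. R. Stat. Soc. B* **1992**, *54*, 427–449.
9. Tschernig, R.; Yang, L. Nonparametric lag selection for time series. *J. Time Ser. Anal.* **2000**, *21*, 457–487.
10. Aragam, B. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.
11. Gretton, A.; Györfi, L. Consistent nonparametric tests of independence. *J. Mach. Learn. Res.* **2010**, *11*, 1391–1423.
12. Castellan, G. *Modified Akaike's Criterion for Histogram Density Estimation*; Technical Report, Université Paris-Sud: Orsay, France, 1999.
13. Birgé, L.; Rozenholc, Y. How many bins should be put in a regular histogram. *ESAIM Probab. Stat.* **2006**, *10*, 24–45.
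14. Kaastra, J.S. On the use of C-stat in testing models for X-ray spectra. *Astron. Astrophys.* **2017**, *605*, A51.
15. Sutherland, D.J. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.
16. Chickering, D.M. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* **2002**, *3*, 507–554.
17. Darling, D.A.; Erdős, P. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **1956**, *23*, 143–155.
18. Agrawal, R. Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800, 2022.
19. Arlot, S. Model selection by resampling penalization. *Electron. J. Stat.* **2009**, *3*, 557–624.
20. Manole, T.; Ramdas, A. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* **2023**, *69*, 4641–4658.
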